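# Exact Worst-Case Rates for Distributed Minimum Error Entropy with Uniform Noise and Smooth Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Hu and Wu (2020) showed that the distributed minimum error entropy algorithm (DMEE), run with a large bandwidth, attains the least squares rate $n^{-r/(2r+s)}$, and that it can do so on polynomially many nodes. We determine how far tuning can improve this rate when the noise is uniform and independent of the input. We consider fully supervised DMEE with the Gaussian window and antisymmetric pairwise kernels. We assume regularity $1/2\le r\le1$, a pointwise capacity condition with exponent $s<2r/5$, and $k\le n^\alpha$ nodes, where $\alpha<(2r-5s)/(2r-s)$. The best worst-case root mean square error then has exact order
$$\big(n^{3/2}/\sqrt k\big)^{-\frac r{2r+s}}.$$
On one node the exponent thus improves by the factor $3/2$ and by no more, and every unbounded number of nodes worsens the rate. The lower bound covers all bandwidths and regularization parameters. The upper bound extends to every even noise density of bounded variation that has a jump.

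**Keywords:** minimum error entropy, distributed method, lower bound, degenerate U-statistics, reproducing kernel Hilbert space

## 1. Introduction

The minimum error entropy (MEE) principle fits a regression function by minimizing a Parzen estimate of the quadratic Rényi entropy of the residuals (Principe, 2010). Its purpose is to exploit features of the noise distribution that the variance does not capture. Most of its learning theory, however, lets the Parzen bandwidth tend to infinity (Hu et al., 2013, 2020; Guo et al., 2020). The criterion then approaches least squares and inherits its rates.

The criterion involves all pairs of observations, which makes divide-and-conquer attractive. One splits $n$ observations among $k$ nodes, runs MEE on the $m=n/k$ observations of each node, and averages the outputs. Guo et al. (2020) analyzed this algorithm, DMEE, for general pairwise kernels. For regularity $1/2<r\le1$ and capacity exponent $s$, they obtained the rate $n^{-r/(2r+s)}$ with polynomially many nodes. We ask how much the same algorithm can gain from non-Gaussian noise, and whether the gain survives the splitting.

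We work with the Gaussian window, fully supervised data and independent noise. We assume $1/2\le r\le 1$, a pointwise capacity condition with $s<2r/5$, and a polynomial restriction on $k$. In this setting we prove three things.

First, if the noise density is even, has bounded variation and has a jump, then the bandwidth $m^{-1/2}$ gives the rate $(n\sqrt m)^{-r/(2r+s)}$. Second, for uniform noise no bandwidth and no regularization parameter gives a better worst-case rate. Third, as a consequence, the use of $k$ nodes multiplies the optimal worst-case mean square error under uniform noise by a factor of exact order $k^{r/(2r+s)}$. The effective sample size $n\sqrt m$ is the geometric mean of the number $n$ of labels and the number $nm$ of pairs that the algorithm examines.

Section 2 states the results, and Section 3 relates them to earlier work. Sections 4 and 5 prove the upper and lower bounds. Appendix A collects the probability inequalities that we use.

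## 2. Background and main results

Let $\mathcal X$ be a compact subset of a Euclidean space, and let
$$Y=g^*(X)+\epsilon,\qquad X\sim\rho_{\mathcal X},$$
where $\epsilon$ is independent of $X$ and has density $p$. The target is $f_\rho(x,u)=g^*(x)-g^*(u)$, and $\|\cdot\|_\rho$ is the norm of $L^2(\rho_{\mathcal X}\otimes\rho_{\mathcal X})$.

Let $K$ be a Mercer kernel on $\mathcal X^2$ with $K(z,z)\le1$. Denote its reproducing kernel Hilbert space by $\mathcal H_K$ and its integral operator by $L_K$. We assume that $K$ is antisymmetric, that is, $K_{(x,u)}=-K_{(u,x)}$. For a bandwidth $h>0$, put
$$\gamma(t)=\exp(-t^2/h^2).$$

**Definition 2.1** *Split an i.i.d. sample $D$ of size $n=km$ into subsets $D_1,\dots,D_k$ of size $m$. For $D_l=\{(x_i,y_i)\}_{i=1}^m$ and $\lambda>0$, let $f_{D_l,\lambda}$ be a global minimizer over $\mathcal H_K$ of*
$$-\frac1{m(m-1)}\sum_{i\ne j}\gamma\big(y_i-y_j-f(x_i,x_j)\big)+\lambda\|f\|_K^2.\tag{1}$$
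*Ties are resolved by any measurable rule common to all nodes. The output of DMEE is $\bar f_{D,\lambda}=k^{-1}\sum_lf_{D_l,\lambda}$.*

Functions in $\mathcal H_K$ vanish on the diagonal. Hence this is algorithm (4)–(5) of Guo et al. (2020), with $G(a)=e^{-a}$ and with their regularization parameter equal to $\lambda h^2(m-1)/m$.

Our first assumption is the usual regularity condition
$$f_\rho=L_K^rh_\rho,\qquad\|h_\rho\|_\rho\le1,\qquad\tfrac12\le r\le1.\tag{2}$$
It allows us to regard $f_\rho$ as an element of the unit ball of $\mathcal H_K$.

Our second assumption is that, for a fixed $C_0\ge1$,
$$\sup_{z\in\mathcal X^2}\big\|(L_K+\mu I)^{-1/2}K_z\big\|_K^2\le C_0\mu^{-s}\quad\text{for all }\mu>0,\qquad0<s<\tfrac{2r}5.\tag{3}$$
Averaging over $z$ gives the weaker condition of Guo et al. (2020), namely $\mathcal N(\mu)=\mathsf{Trace}(L_K(L_K+\mu I)^{-1})\le C_0\mu^{-s}$. The two conditions are equivalent up to constants when the Mercer expansion of $K$ has uniformly bounded eigenfunctions.

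Let $\mathcal P$ be the class of all problems $(\mathcal X,K,\rho_{\mathcal X},g^*)$ satisfying these assumptions. Finally, we assume that
$$k\le n^\alpha\quad\text{for a fixed }\alpha\text{ with }0\le\alpha<\frac{2r-5s}{2r-s}.\tag{4}$$
Throughout, the positive constants $c$, $C$, $n_0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $r,s,C_0,\alpha$ and $p$.

### 2.1. Convergence of DMEE with a small bandwidth

**Theorem 2.2** *Assume (2)–(4). Suppose that $p$ has bounded variation and at least one jump, and that either $p$ is even or $k=1$. Take $h=m^{-1/2}$ and $\lambda=(n\sqrt m)^{-1/(2r+s)}$. Then for $n\ge n_0$,*
$$\mathbb E\|\bar f_{D,\lambda}-f_\rho\|_\rho^2\le C(n\sqrt m)^{-\frac{2r}{2r+s}}.$$

The theorem needs no moment condition, and the tuning uses neither the locations nor the sizes of the jumps.

### 2.2. A lower bound for all parameter choices

Let the noise be uniform on $[-\frac12,\frac12]$, and define
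$$\mathcal R_{n,k}(\lambda,h)=\sup_{\mathcal P}\mathbb E\|\bar f_{D,\lambda}-f_\rho\|_\rho^2.$$

**Theorem 2.3** *Assume (2)–(4) and uniform noise. For $n\ge n_0$ and all $\lambda,h>0$,*
$$\mathcal R_{n,k}(\lambda,h)\ge c\,(\bar h/n)^{\frac{2r}{2r+s}},\qquad\text{where }\bar h=\min\big\{1,\max\{h,m^{-1/2}\}\big\}.$$

Together the two theorems give the exact rate.

**Corollary 2.4** *Under the conditions of Theorem 2.3,*
$$\inf_{\lambda,h>0}\mathcal R_{n,k}(\lambda,h)\asymp k^{\frac r{2r+s}}\,n^{-\frac{3r}{2r+s}}.$$
*In particular, within the range (4), DMEE retains the optimal worst-case rate of undistributed MEE if and only if $k$ stays bounded.* ■

**Remark 2.5** Let $W$ be a suitably scaled periodic Sobolev kernel of order two on the circle, with uniform inputs, and set
$$K((x,u),(x',u'))=W(x,x')+W(u,u')-W(x,u')-W(u,x').$$
Then (3) holds with $s=1/4$. For $r=1$, Guo et al. (2020) obtain the root mean square error $n^{-4/9}$. Under uniform noise, Theorem 2.2 gives $n^{-2/3}k^{2/9}$ for $k\le n^\alpha$ with $\alpha<3/7$.

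## 3. Discussion and comparison with other works

The form of the rate can be anticipated from the Hoeffding decomposition of the gradient of (1). Suppose that $p$ has a jump and $h$ is small. After averaging over the nodes, each direction receives variance $h/n$ from the linear part and $k/(n^2h)$ from the degenerate part. For large bandwidths the degenerate part is negligible, which explains why splitting can be free. The best bandwidth makes the two parts equal, and then $k$ enters the rate.

This calculation is only a local heuristic. Theorem 2.2 must also exclude distant minimizers of a nonconvex criterion. Theorem 2.3 must cover bandwidths at which the criterion is too rough to be linearized.

Fan et al. (2016) is the closest analysis of MEE with vanishing bandwidth that we know. For independent noise they prove consistency when $h\to0$ and $h^2\sqrt n\to\infty$. They bound the squared error by $O(n^{-1/6})$ for densities with bounded derivative, and by $O(n^{-1/2})$ at a fixed bandwidth for certain symmetric noise classes. Our bandwidth lies below their range.

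The distributed analyses of Wang and Hu (2018), Hu et al. (2020) and Guo et al. (2020) reach least squares rates, as does the work of Meng et al. (2026) on pointwise robust losses. Theorem 2.3 shows that in our setting this rate cannot be improved with any $h\ge1$. The problems used in its proof have bounded outputs and satisfy the assumptions of Guo et al. (2020), so the lower bound also applies to their larger class.

It is known that irregular noise permits faster estimation (Hall and Van Keilegom, 2009; Baraud et al., 2017). Theorem 2.3 concerns what the MEE criterion extracts from such noise, and it is not a minimax bound over all estimators. The competition between the two Hoeffding terms is familiar from small bandwidth asymptotics (Cattaneo et al., 2014). The effect of splitting on degenerate statistics is studied by Chen and Peng (2021). Condition (3) is closely related to the embedding condition of Fischer and Steinwart (2020).

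The upper bound adapts the PAC-Bayesian method of Gaussian perturbation (Audibert and Catoni, 2011), with a Rényi change of measure (Bégin et al., 2016). For the Gaussian window the perturbation causes no approximation error. The lower bound at very small bandwidths uses that uniform noise, reduced modulo one, makes the criterion a stationary process.

The kernels in the lower bound have finite rank and depend on $n,k,\lambda,h$. Some of them use the general pairwise form allowed by Guo et al. (2020), rather than the difference form of Remark 2.5. We do not treat other windows, unlabeled data, the range $r\le5s/2$, node counts beyond (4), or the computation of the global minimizer.

## 4. Estimates for the upper bound

From now on $n$, and hence $m$, is sufficiently large. An event has *overwhelming probability* if it fails with probability $O(m^{-B})$, where $B$ can be fixed arbitrarily large at the expense of the constants. Condition (4) gives $n\le m^{1/(1-\alpha)}$ and $\frac1{1-\alpha}+\frac12<\frac{2r+s}{4s}$. Therefore, for some $c_0>0$,
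$$(n\sqrt m)^{\frac s{2r+s}}\le m^{1/4-c_0}.\tag{5}$$

In this section $h$ and $\lambda$ are as in Theorem 2.2. Put
$$N=\lambda^{-s},\qquad\|v\|_\mu^2=\|v\|_\rho^2+\mu\|v\|_K^2,\qquad R=\frac h{2\sqrt{C_0N}}.$$
By (3) and (5),
$$N\sqrt h\le m^{-c_0},\qquad k\lambda^{2r}=Nh^3=o(R^2),\qquad\|v\|_\infty\le\frac h{2R}\|v\|_\lambda.\tag{6}$$

### 4.1. Error decomposition and population bounds

Write $f=f_\rho+v$ and $\Delta_{ij}=\epsilon_i-\epsilon_j$. Define
$$\Psi(t)=\mathbb E[\gamma(\Delta_{12})-\gamma(\Delta_{12}-t)],\qquad\Phi(v)=\mathbb E\Psi(v(x_1,x_2))+\lambda\|v\|_K^2.$$
After its value at $f_\rho$ is subtracted, criterion (1) becomes
$$F(v)=\Phi(v)+\xi(v)+\ell(v).\tag{7}$$
Here $\xi(v)$ is the centered U-statistic with summands $\gamma(\Delta_{ij})-\gamma(\Delta_{ij}-v(x_i,x_j))$, and $\ell(v)=2\lambda\langle f_\rho,v\rangle_K$. By (2) and the bound $\|(L_K+\lambda I)^{-1/2}L_K^{r-1/2}\|\le\lambda^{r-1}$,
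$$|\ell(v)|\le2\min\{\lambda^r\|v\|_\lambda,\ \lambda\|v\|_K\}.\tag{8}$$

**Lemma 4.1** *Let $p_t=p(\cdot-t)$. Then $\|p-p_t\|_2^2\asymp\min\{|t|,1\}$. Moreover, $\Psi''(t)\ge c$ for $|t|\le h$, and $\Psi(t)\ge c\min\{t^2,h|t|,h\}$ for all $t$.*

**Proof.** Bounded variation gives $\|p-p_t\|_1\lesssim\min\{|t|,1\}$ and $\|p\|_\infty<\infty$. This proves the upper bound on $\|p-p_t\|_2^2$. For small $t$, a jump gives $|p-p_t|\ge c$ on an interval of length $|t|$. For $t\ne0$, the function $\|p-p_t\|_2^2$ is positive and continuous, and it tends to $2\|p\|_2^2$ at infinity. This proves the lower bound.

Integration by parts against the finite signed measure $dp$ gives
$$\Psi''(t)=\iint\gamma(a-b-t)\,dp(a)\,dp(b).$$
Let $J>0$ be the sum of the squared jumps of $p$. By dominated convergence, $\Psi''(ht)\to Je^{-t^2}$ as $h\to0$, uniformly on each fixed interval $[-T,T]$. Since $\Psi(0)=\Psi'(0)=0$, both claims about $\Psi$ follow for $|t|\le Th$.

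Let $\varphi$ be the $N(0,h^2/4)$ density. Since $\gamma=\sqrt\pi h\,\varphi*\varphi$,
$$\Psi(t)=\tfrac12\sqrt\pi h\,\|\varphi*(p-p_t)\|_2^2.$$
Jensen's inequality gives $\|p-\varphi*p\|_2^2\lesssim h$. If $T$ is a large enough constant, the triangle inequality therefore yields $\Psi(t)\ge ch\min\{|t|,1\}$ for $|t|\ge Th$. ■

**Lemma 4.2** *If $\|v\|_\lambda\ge R$, then $\Phi(v)\ge cR\min\{\|v\|_\lambda,h\}$ and $|\ell(v)|\le\Phi(v)/2$.*

**Proof.** We have $\Phi\ge c\Phi_0$, where $\Phi_0(v)=\mathbb E\min\{v^2,h|v|,h\}+\lambda\|v\|_K^2$. Put $\theta=R/\|v\|_\lambda\le1$, so that $\theta|v|\le h$ by (6). If $\|v\|_\infty\le4$, then $\min\{v^2,h|v|,h\}\ge\theta v^2/4$, and hence
$$\Phi_0(v)\ge R\|v\|_\lambda/4.\tag{9}$$
By (6), this applies whenever $R\le\|v\|_\lambda\le h$. Since $\Phi_0$ is nondecreasing along rays, the first claim follows.

If $\|v\|_K\le4$, the second claim follows from (8), (9) and $\lambda^r=o(R)$. Otherwise (8) gives $|\ell(v)|\le\lambda\|v\|_K^2/2$. ■

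### 4.2. Estimates for the U-process

For a function $w$ on $\mathcal X^2$, write $A(w)=\mathbb E\min\{|w(x_1,x_2)|,1\}$.

**Proposition 4.3** *(i) Fix $\mu>0$. With overwhelming probability, every $v\in\mathcal H_K$ satisfies*
$$|\xi(v)|\lesssim h^2\sqrt{q\,(h+A(v))}+h^3q+h^4q^2,\tag{10}$$
*where*
$$q=\log m+\mu^{-s}\min\Big\{\frac{\|v\|_\mu^2}{h^2},\ 1+\frac{\mu\|v\|_K^2}{h^2}\Big\}.$$

*(ii) There is a random variable $S$, with $\mathbb ES^j\le C_jh^{5j/2}$ for all $j\ge2$, such that*
$$\|\nabla\xi(v)\|\lesssim S/R,\qquad\|\nabla^2\xi(v)\|\lesssim S/R^2\qquad\text{for }\|v\|_\lambda\le R.$$
*The derivatives are measured with respect to $\|\cdot\|_\lambda$.*

**Proof.** *Gaussian representation.* Let $(e_j)$ be an orthonormal basis of $\mathcal H_K$ with $L_Ke_j=\sigma_je_j$, and put $R_\mu^2=h^2\mu^s/(4C_0)$. On coefficient sequences $(w_j)$, consider the measure
$$Q_v=\bigotimes_jN\Big(\langle v,e_j\rangle_K,\ \frac{R_\mu^2}{\sigma_j+\mu}\Big).$$
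Set $w(z)=\sum_jw_je_j(z)$ where the series converges, and $w(z)=0$ elsewhere. This function is antisymmetric. Under $Q_v$, the value $w(z)$ is Gaussian with mean $v(z)$. Its variance $V(z)$ does not depend on $v$, and $V(z)\le h^2/4$ by (3).

Let $\gamma_z$ be $\sqrt\pi h$ times the $N(0,h^2/2-V(z))$ density. Then $\int\gamma_z(t-w(z))\,dQ_v=\gamma(t-v(z))$. Consequently
$$\xi(v)=\int\tilde\xi(w)\,dQ_v(w),\tag{11}$$
where $\tilde\xi(w)$ is the centered U-statistic with symmetric kernel
$$H=\gamma(\epsilon-\epsilon')-\gamma_{(x,x')}\big(\epsilon-\epsilon'-w(x,x')\big).$$

*A fixed $w$.* We have $|H|\le2$ and $\mathbb E[|H|\mid x,\epsilon]\lesssim h$. Moreover,
$$H_1:=\mathbb E[H\mid x,\epsilon]=\sqrt\pi h\,\mathbb E\big[p(\epsilon-\zeta)-p(\epsilon-w(x,x')-\zeta')\mid x,\epsilon\big],$$
where, given the inputs, $\zeta$ and $\zeta'$ are centered Gaussians with variances at most $h^2$, independent of $\epsilon$. Lemma 4.1 and the boundedness of $p$ give $\mathbb EH_1^2\lesssim h^2(h+A(w))$. Since $1/m=h^2$, Lemma A.1 shows that for $t\ge1$, with probability at least $1-Ce^{-t}$,
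$$|\tilde\xi(w)|\le C\Big(h^2\sqrt{t(h+A(w))}+h^3t+h^4t^2\Big).\tag{12}$$

*Change of measure.* Let $T(w)$ be the least $t\ge1$ for which (12) holds. Then $\mathbb Ee^{T(w)/2}\le C$. For a fixed probability measure $\Pi$, Markov's inequality gives $\int e^{T/2}d\Pi\le m^B$ with probability $1-O(m^{-B})$.

Put $I(v)=\log\int(dQ_v/d\Pi)^2d\Pi$. On this event, the Cauchy–Schwarz inequality gives, for all $v$ and $t$,
$$Q_v(T>t)\le\exp\big(\tfrac12I(v)+\tfrac B2\log m-\tfrac t4\big).$$
Hence $\int T^2dQ_v\lesssim(I(v)+\log m)^2$. Also $\int A(w)\,dQ_v\le A(v)+h$. Integrating (12) at $t=T(w)$ and using (11) proves (10) with $I(v)+\log m$ in place of $q$.

We use two choices of $\Pi$. For $\Pi=Q_0$ we have $I(v)=\|v\|_\mu^2/R_\mu^2$. The second choice is $\Pi=\bigotimes_jN(0,R_\mu^2/\mu)$. When $a\le b$, the likelihood ratio of $N(\theta,a)$ to $N(0,b)$ has second moment at most $\sqrt{b/a}\,e^{\theta^2/b}$. Taking products gives
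$$I(v)\le\frac{\mu\|v\|_K^2}{R_\mu^2}+\frac12\sum_j\log\Big(1+\frac{\sigma_j}\mu\Big).$$
The sum equals $\int_\mu^\infty\mathcal N(t)\,dt/t\le C_0\mu^{-s}/s$. This proves (i).

*Derivatives.* Take $\mu=\lambda$, so that $R_\mu=R$, and let $S=\|\tilde\xi\|_{L^2(Q_0)}$. Its moment bounds follow from Jensen's inequality, (12), and $\int A^jdQ_0\le C_jh^j$.

The map $v\mapsto dQ_v/dQ_0\in L^2(Q_0)$ has inner products $\exp(\langle v,v'\rangle_\lambda/R^2)$. Up to a linear isometry, it is therefore the map $v\mapsto\big((v/R)^{\otimes j}/\sqrt{j!}\big)_{j\ge0}$. On $\|v\|_\lambda\le R$, its first two derivatives are $O(1/R)$ and $O(1/R^2)$. Now (ii) follows from (11). ■

### 4.3. Proof of the learning rate

**Proof of Theorem 2.2.** We first show that, with overwhelming probability,
$$|\xi(v)|\le\Phi(v)/4\qquad\text{whenever }\|v\|_\lambda\ge R.\tag{13}$$
Since $|\xi|\le2$, we may assume $\Phi(v)\le8$. Apply Proposition 4.3(i) simultaneously for $\mu=2^{-j}\lambda$, $0\le j\le\log_2(18m)$.

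Suppose that $R\le\|v\|_\lambda\le h$, and take $\mu=\lambda$. Then $A(v)\le h$ and $q\lesssim R^{-2}\|v\|_\lambda^2\log m\lesssim1/h$. By (10) and Lemma 4.2,
$$|\xi(v)|\lesssim h^{5/2}\sqrt q\lesssim N\sqrt{h\log m}\;\Phi(v).$$

Suppose next that $\|v\|_\lambda>h$, and put $y=1+\Phi(v)/h^2$. Lemma 4.1 gives $h+A(v)\lesssim hy$, and Lemma 4.2 gives $y\lesssim\sqrt N\,\Phi(v)/h^2$. Choose $j$ with $y\le2^j\le2y$. Then $\mu\|v\|_K^2\le h^2$. Since $\log m\lesssim N$ and $s<1/2$, we get $q\lesssim N\sqrt y$. Hence
$$|\xi(v)|\lesssim\big(h^{5/2}\sqrt N+h^3N+h^4N^2\big)y\lesssim N\sqrt h\;\Phi(v).$$
In both cases, (13) follows from (6).

Let $\mathcal E$ be the event that (13) holds and $S\le m^{c_0/2}h^{5/2}$. It has overwhelming probability. On $\mathcal E$, Lemma 4.2 gives $F(v)\ge\Phi(v)/4>F(0)$ for $\|v\|_\lambda\ge R$. Every global minimizer therefore lies in the open ball of radius $R$.

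On that ball, $\nabla^2\Phi\ge c$ by Lemma 4.1 and (6), while $\|\nabla^2\xi\|=o(1)$. Thus $F$ is strongly convex there. The same conclusions hold with $\ell$ replaced by zero. Let $\hat v$ and $\hat v_0$ be the minimizers with and without $\ell$. Strong convexity, $\nabla\Phi(0)=0$ and (8) give, on $\mathcal E$,
$$\|\hat v_0\|_\lambda\lesssim S/R,\qquad\|\hat v-\hat v_0\|_\lambda\lesssim\lambda^r.\tag{14}$$

Comparison with $f=0$ in (1) always gives $\|\hat v\|_\rho\le1+\lambda^{-1/2}$. This is polynomial in $m$, so the complement of $\mathcal E$ contributes negligibly. Since $\mathbb ES^2/R^2\lesssim Nh^3=k\lambda^{2r}$, we obtain $\mathbb E\|\hat v\|_\rho^2\lesssim k\lambda^{2r}$. This settles the case $k=1$.

If $p$ is even, intersect $\mathcal E$ with its image under the sign change of all noise variables. On the resulting event, which we still call $\mathcal E$, the sign change sends the unique minimizer $\hat v_0$ to $-\hat v_0$. Hence $\mathbb E[\hat v_0\mathbf 1_{\mathcal E}]=0$, and (14) gives $\|\mathbb E\hat v\|_\rho\lesssim\lambda^r$. By independence of the nodes,
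$$\mathbb E\|\bar f_{D,\lambda}-f_\rho\|_\rho^2\le\|\mathbb E\hat v\|_\rho^2+k^{-1}\mathbb E\|\hat v\|_\rho^2\lesssim\lambda^{2r}.\qquad■$$

## 5. Estimates for the lower bound

The noise is now uniform, and $\lambda,h>0$ are arbitrary. Put
$$\Lambda=(\bar h/n)^{\frac1{2r+s}},\qquad N=\Lambda^{-s},\qquad\eta^2=k\Lambda^{2r}=\frac{N\bar h}m,\qquad\omega=\log^2m.$$
By (5), $m^c\le N\le m^{1/4-c_0}$. We must find a problem in $\mathcal P$ with risk at least $c\eta^2/k$.

All processes below that are indexed by a real variable have Lipschitz constants polynomial in $m$ whenever $h\ge m^{-3/2}$. We make pointwise tail bounds uniform over bounded intervals by a union bound on a polynomially fine grid.

### 5.1. Reduction to one-dimensional problems

Let $\rho_{\mathcal X}$ be finitely supported in $[0,1]$. For each atom $a$, choose a continuous function $\iota_a$ with values in $[0,1]$ and $\iota_a(a)=1$, such that these functions have disjoint supports. Take a family of distinct unordered pairs of atoms, each with $2\rho_{\mathcal X}(a)\rho_{\mathcal X}(b)=q$, and define
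$$\psi_{ab}(x,u)=\iota_a(x)\iota_b(u)-\iota_b(x)\iota_a(u),\qquad K=\frac\tau q\sum\psi_{ab}\otimes\psi_{ab},\qquad0<\tau\le q^{1/s}.\tag{15}$$
The $\psi_{ab}$ have disjoint supports and satisfy
$$L_K\psi_{ab}=\tau\psi_{ab},\qquad\|\psi_{ab}\|_\rho^2=q,\qquad\|\psi_{ab}\|_K^2=q/\tau.$$
We have $K(z,z)\le\tau/q\le1$, and (3) holds because $\frac\tau{q(\tau+\mu)}\le q^{-1}(\tau/\mu)^s\le\mu^{-s}$. Criterion (1) separates into one problem for the coefficient of each $\psi_{ab}$.

The *star model* $\mathsf S(d,\tau)$ has a central atom $o$ of mass $1/2$, paired with each of $d$ atoms of mass $1/(2d)$. Thus $q=1/(2d)$. We use two kinds of target:

- $g^*=0$, in which case we set $\theta^*=0$;
- $g^*=\theta^*\iota_a$ with $d=1$ and $0<\theta^*\le\tau^r$, where $a$ is the noncentral atom.

Both satisfy (2). On one node, the estimated coefficient $\hat\theta$ of $\psi_{ao}$ maximizes
$$Z(\theta-\theta^*)-\nu\theta^2,\qquad\nu=\frac\lambda\tau,\qquad Z(\theta)=\frac{4d}{m(m-1)}\sum_{x_i=a,\ x_j=o}\gamma(\Delta_{ij}-\theta).\tag{16}$$
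All label differences lie in $[-2,2]$, so $|\hat\theta|\le2$. The risk of DMEE is
$$q\sum_a\Big[(\mathbb E\hat\theta_a-\theta^*)^2+k^{-1}\operatorname{Var}\hat\theta_a\Big]\ \ge\ \frac qk\sum_a\mathbb E(\hat\theta_a-\theta^*)^2.\tag{17}$$
It therefore suffices to find a star model in which, with probability at least $c$, every maximizer of (16) satisfies $|\hat\theta-\theta^*|\ge c\eta$.

### 5.2. Derivative estimates

Put
$$h_1=\min\{h,1\},\qquad\kappa=\min\{1,h^{-2}\},\qquad\sigma_d^2=d\Big(\frac{h_1}m+\frac1{m^2h_1}\Big).$$

**Lemma 5.1** *Let $d\le m^{1/4}$ and $h\ge1/m$. Then $|Z'(0)|\ge c\kappa\sigma_d$ with probability at least $c$. With overwhelming probability,*
$$\sup_{|\theta|\le3}|Z''(\theta)|\le M_d:=C\kappa\,(1+\omega\sigma_d/h_1).$$

**Proof.** Regard $Z^{(j)}(\theta)$, $j=1,2$, as a U-statistic with symmetrized kernel $H$ and first projection $H_1$. Integrating out one noise variable turns $\gamma^{(j)}$ into a difference of two translates of $\gamma^{(j-1)}$. For $h\le1$, this gives
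$$\mathbb EH_1^2\lesssim dh^{3-2j},\qquad\mathbb EH^2\lesssim dh^{1-2j}.$$
Lemma A.1 applies with $M=Cdh^{-j}$ and $b=Ch$. Both $d/m$ and $d/(m^2h)$ are at most $\sigma_d$. So, with probability at least $1-Ce^{-t}$,
$$|Z^{(j)}(\theta)-\mathbb EZ^{(j)}(\theta)|\lesssim h^{1-j}\sigma_dt^2.$$
We have $\mathbb EZ'(0)=0$ and $\mathbb EZ''(\theta)=\gamma(\theta-1)+\gamma(\theta+1)-2\gamma(\theta)$. This proves the bound on $Z''$, and also $\mathbb EZ'(0)^4\lesssim(\kappa\sigma_d)^4$.

For $h>1$, the bound on $Z''$ follows from $|\gamma''|\le2\kappa$, because at most $m/d$ inputs equal $a$ with overwhelming probability. The fourth moment bound follows from Lemma A.1 with $M=Cd\kappa$, $b=1$ and $\mathbb EH^2\lesssim d\kappa^2$.

For the kernel of $Z'(0)$ and every $h$,
$$\mathbb EH_1^2\ge\frac d2\int_0^{h_1/4}[\gamma(t)-\gamma(1-t)]^2dt\ge cdh_1\kappa^2.$$
For $h\le1$, also $\mathbb EH^2\ge cd\,\mathbb E\gamma'(\Delta_{12})^2\ge cd/h$. The variance formula for U-statistics now gives
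$$\mathbb EZ'(0)^2=\frac{4(m-2)\mathbb EH_1^2+2\mathbb EH^2}{m(m-1)}\ge c\kappa^2\sigma_d^2.$$
The Paley–Zygmund inequality completes the proof. ■

**Lemma 5.2** *If $h\ge1/m$ and $\lambda\ge2M_1\Lambda$, then $\mathcal R_{n,k}(\lambda,h)\ge c\Lambda^{2r}$.*

**Proof.** In $\mathsf S(1,\Lambda)$, use the same inputs and noise with $\theta^*=0$ and with $\theta^*=\Lambda^r$. The respective estimates satisfy
$$Z'(T_0)=2\nu T_0,\qquad Z'(T_1-\Lambda^r)=2\nu T_1,$$
where $\nu\ge2M_1$. By Lemma 5.1, with overwhelming probability,
$$4|T_1-T_0|\le|T_1-T_0|+\Lambda^r.$$
The estimates are bounded and $\Lambda^r\ge m^{-C}$, so $|\mathbb ET_1-\mathbb ET_0|\le\Lambda^r/2$. One of the two biases is therefore at least $\Lambda^r/4$ in absolute value. The left side of (17) gives the claim. ■

### 5.3. Very small bandwidths

Let $\gamma^\circ(t)=\sum_{l\in\mathbb Z}\gamma(t+l)$, and define $Z^\circ\ge Z$ by replacing $\gamma$ with $\gamma^\circ$ in (16). The noise is uniform on $\mathbb R/\mathbb Z$, so the law of $Z^\circ$ is invariant under translations and reflections of its argument.

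Suppose that $d\le m^{1/4}$ and $m^{-3/2}\le h\le m^{-1/2}$. Apply Lemma A.1 with $M=Cd$, $b=Ch$ and $V^2\lesssim dh^2/m+dh/m^2$. The fluctuations of $Z^\circ$ about its mean $\sqrt\pi h$ are then $o(h)$. Hence, with overwhelming probability,
$$\max_\theta Z^\circ(\theta)\le2h.\tag{18}$$

For $h\log m\le\delta\le1/20$, put
$$I_0=[-\delta,\delta],\qquad I_1=[-4\delta,-2\delta].$$
We show that the displaced interval $I_1$ competes with $I_0$.

**Proposition 5.3** *(i) Let $d\le m^{1/4}$, $m^{-3/2}\le h\le m^{-1/2}$ and $\delta=\omega^{-1}\sqrt{d/(m^2h)}$. If $\delta\ge h\log m$, then with probability at least $1/8$,*
$$\max_{I_1}Z\ge\max_{I_0}Z+\tfrac12h\delta\log m.$$

*(ii) Let $d=1$, $h<m^{-3/2}$ and $\delta=m^{-3/5}$. Then with probability at least $1/4$,*
$$\max_{I_1}Z\ge\max_{I_0}Z-Ce^{-\omega}.$$

**Proof.** *Comparison of $Z$ and $Z^\circ$.* Let $\mathcal G$ be the $\sigma$-field generated by the inputs and the differences $\Delta_{ij}$ modulo one. Given $\mathcal G$, each $\epsilon_i$ is still uniform. The leftmost maximizer $\theta_1$ of $Z^\circ$ on $I_1$ is $\mathcal G$-measurable, and so is each summand of $Z^\circ(\theta_1)$.

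Call an index $i$ *exposed* if $|\epsilon_i|>\frac12-5\delta$. This has conditional probability $10\delta$. If $i$ is not exposed, then $|\Delta_{ij}-\theta_1|\le1-\delta$, and so
$$\gamma^\circ(\Delta_{ij}-\theta_1)-\gamma(\Delta_{ij}-\theta_1)\le Ce^{-\delta^2/h^2}\le Ce^{-\omega}.\tag{19}$$

*Proof of (ii).* The reflection $\theta\mapsto-3\delta-\theta$ exchanges $I_0$ and $I_1$. Thus $Z^\circ(\theta_1)\ge\max_{I_0}Z^\circ$ with probability at least $1/2$.

Call a pair in (16) *active* if $\Delta_{ij}-\theta_1$ is within $h\log m$ of an integer. By (18) at bandwidth $m^{-3/2}\log m$, there are $O(\sqrt m\log m)$ active pairs with overwhelming probability. The probability that one of them has an exposed first index is $O(\delta\sqrt m\log m)=o(1)$. Each inactive pair satisfies $\gamma^\circ(\Delta_{ij}-\theta_1)\le Ce^{-\omega}$. Together with (19), this gives $Z(\theta_1)\ge Z^\circ(\theta_1)-Ce^{-\omega}$ with probability $1-o(1)$. Since $Z^\circ\ge Z$, (ii) follows.

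*Proof of (i).* By Markov's inequality given $\mathcal G$, the exposed indices contribute at most $100\delta Z^\circ(\theta_1)$ with probability at least $9/10$. By (18) and (19), with probability at least $9/10-o(1)$,
$$Z(\theta_1)\ge Z^\circ(\theta_1)-200h\delta-Cde^{-\omega}.$$
It therefore suffices to prove
$$\mathbb P\Big\{\max_{I_1}Z^\circ\ge\max_{I_0}Z^\circ+h\delta\log m\Big\}\ge\tfrac14-o(1).\tag{20}$$

Condition on the inputs. With probability $1-o(1)$, the numbers of inputs at $a$ and at $o$ satisfy $m_a\asymp m/d$ and $m_o\asymp m$. Put
$$\phi(t)=\sum_{x_j=o}\big[\gamma^\circ(t-\epsilon_j)-\sqrt\pi h\big].$$
Condition also on the noise at $o$. The processes $\theta\mapsto\phi(\epsilon_i-\theta)$, for $x_i=a$, are then i.i.d., centered and stationary. Their covariance at lag $t$ is
$$\Sigma(t)=\sum_{x_j=x_{j'}=o}\chi(t+\epsilon_j-\epsilon_{j'}),\qquad\chi(t)=\sqrt{\tfrac\pi2}\,h\sum_{l\in\mathbb Z}e^{-(t+l)^2/(2h^2)}-\pi h^2.$$

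Here $\int_0^1\chi=0$, $|\chi|\lesssim h$ and $\int_0^1|\chi|\lesssim h^2$. Apply Lemma A.1 to the terms with $j\ne j'$, and Bernstein's inequality to $\phi$. With overwhelming probability over the noise at $o$,
$$\sup_t|\Sigma(t)-m_o\chi(t)|\lesssim\omega mh^{3/2},\qquad\|\phi\|_\infty\lesssim\omega(\sqrt{mh}+1).$$
Fix such noise values. Then $\Sigma(0)\asymp mh$, and all correlations between $I_0$ and $I_1$ are $O(\omega\sqrt h)$. Moreover,
$$\frac{\|\phi\|_\infty^2}{m_a\Sigma(0)}\lesssim\omega^2\Big(\frac dm+\frac d{m^2h}\Big)\lesssim\omega^2m^{-1/4}.\tag{21}$$

Let $U(\theta)=(m_a\Sigma(0))^{-1/2}\sum_{x_i=a}\phi(\epsilon_i-\theta)$. Up to an additive constant, $Z^\circ$ equals $U$ times a factor of order $\sqrt{dh}/m=h\delta\omega$. Replace $I_0$ by a grid of mesh $m^{-5}$, and $I_1$ by its translate. This changes the maxima of $Z^\circ$ by $O(m^{-3})=o(h\delta)$.

By (21) and Lemma A.2(a), the joint distribution function of the two grid maxima of $U$ is within $o(1)$ of its Gaussian counterpart. By Lemma A.2(b), setting the correlations between the grids to zero costs a further $o(1)$. The two Gaussian maxima are then independent and, by stationarity, identically distributed.

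Let $z$ be their median. For any fixed $C$, Lemma A.2(c) shows that the first is at most $z$ and the second exceeds $z+C/\log m$ with probability $\frac14-o(1)$. Rescaling to $Z^\circ$, with $C$ large enough, proves (20). ■

### 5.4. Proof of the lower bound

**Proof of Theorem 2.3.** By Lemma 5.2, we may assume that
$$\lambda<2M_1\Lambda\qquad\text{if }h\ge1/m.\tag{22}$$

*Case 1: $h_1\ge\omega\eta$.* This case includes every $h\ge m^{-1/2}$, since then $\eta/h_1\le m^{-1/8}$. It also forces $h\ge1/m$, since $\eta\ge m^{-3/4}$.

Use $\mathsf S(\lfloor N/2\rfloor,\Lambda)$ with $\theta^*=0$. Then $\sigma_d\ge c\eta$, and $\nu\le2M_d$ by (22). The equation $Z'(\hat\theta)=2\nu\hat\theta$ and Lemma 5.1 give, with probability at least $c$,
$$|\hat\theta|\ge\frac{|Z'(0)|}{5M_d}\ge c\min\Big\{\sigma_d,\frac{h_1}\omega\Big\}\ge c\eta.$$

In the remaining cases, $h<m^{-1/2}$, $\eta=\sqrt N\,m^{-3/4}$ and $h<\omega\eta\le m^{-5/8}$.

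*Case 2: $m^{-3/2}\le h<\omega\eta$.* Put
$$\beta=h\sqrt m\le m^{-1/8},\qquad d=\lceil\omega^6N\beta\rceil,\qquad\tau=(2d)^{-1/s}.$$
Then $d\le m^{1/4}$. The number $\delta$ of Proposition 5.3(i) satisfies $\delta\ge\omega^2\eta\ge h\log m$ and $\delta=o(1)$. We work in $\mathsf S(d,\tau)$ on the event given by that proposition.

If $d=1$, take $\theta^*=\tau^r$, which is a positive constant. The penalty in (16) is smaller on $\theta^*+I_1$ than on $\theta^*+I_0$. Hence $|\hat\theta-\theta^*|>\delta\ge\eta$, whatever $\lambda$ is.

If $d\ge2$, take $\theta^*=0$. Now $\beta\ge(\omega^6N)^{-1}\ge m^{-1/4}$, so (22) applies and gives
$$\lambda/\Lambda\lesssim1+\omega m^{-1/4}\beta^{-3/2}\lesssim\omega\beta^{-1/2}.$$
Also $d\le2\omega^6N\beta$, and so $\delta\lesssim\omega^2\eta$. Since $\omega^6\beta\le1$ and $1/s\ge3/2$,
$$\nu=\frac\lambda\Lambda\Big(\frac{2d}N\Big)^{1/s}\lesssim\omega^{10}\beta,\qquad\nu\delta\lesssim\omega^{12}h\sqrt m\,\eta=o(h).$$
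The penalty on $I_1$ is at most $16\nu\delta^2=o(h\delta)$, which is smaller than the gain in Proposition 5.3(i). Thus $|\hat\theta|>\delta\ge\eta$.

*Case 3: $h<m^{-3/2}$ and $\lambda\ge m^{-3/s}$.* Use $\mathsf S(1,\tau)$ with $\tau=2^{-1/s}$, $\theta^*=\tau^r$ and $\delta=m^{-3/5}\ge\eta$. The penalty on $\theta^*+I_1$ is smaller than that on $\theta^*+I_0$ by at least $c\lambda\delta$, which exceeds $Ce^{-\omega}$. Proposition 5.3(ii) gives $|\hat\theta-\theta^*|>\eta$ with probability at least $1/4$.

*Case 4: $h<m^{-3/2}$ and $\lambda<m^{-3/s}$.* In (15), take $2m$ atoms of equal mass, matched into $m$ pairs. Set $q=1/(2m^2)$, $\tau=q^{1/s}$ and $g^*=0$.

Fix one pair. With probability at least $c$, each of its atoms occurs exactly once on the node, and the label difference $\Delta$ satisfies $\frac12\le|\Delta|\le1$. The coefficient of this pair then maximizes $\gamma(\Delta-\theta)-\nu'\theta^2$, where $\nu'\le\lambda/\tau\le\frac12$. Comparison with $\theta=\Delta$ gives $\gamma(\Delta-\hat\theta)\ge\frac12$, so $|\hat\theta|\ge\frac12-h$. As in (17), the risk is at least $cmq/k\ge c\eta^2/k$.

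In every case the risk is at least $c\eta^2/k=c\Lambda^{2r}$, as claimed. ■

## Appendix A. Concentration inequalities and Gaussian approximation

**Lemma A.1** *Let $z_1,\dots,z_m$ be i.i.d., and let $H$ be a symmetric kernel with $|H|\le M$ and $\sup_z\mathbb E|H(z,z_2)|\le Mb$. Put*
$$H_1(z)=\mathbb EH(z,z_2),\qquad V^2=\frac{\operatorname{Var}H_1}m+\frac{\mathbb EH^2}{m^2}.$$
*For $t\ge1$, with probability at least $1-Ce^{-t}$,*
$$\Big|\frac1{m(m-1)}\sum_{i\ne j}H(z_i,z_j)-\mathbb EH\Big|\le C\Big(V\sqrt t+\frac{Mbt}m+\frac{Mt^2}{m^2}\Big),$$
*where $C$ is universal.*

**Proof.** Bernstein's inequality bounds the linear part of the Hoeffding decomposition. For the canonical part $H_2$, we use Theorem 3.3 of Giné et al. (2000) with the decoupling inequality of de la Peña and Montgomery-Smith (1995). They give, with probability at least $1-Ce^{-t}$,
$$\Big|\sum_{i\ne j}H_2(z_i,z_j)\Big|\le C\Big(m\|H_2\|_2\sqrt t+m\|H_2\|_{\mathsf{op}}\,t+\sqrt m\,\sup_z\|H_2(z,\cdot)\|_2\,t^{3/2}+\|H_2\|_\infty t^2\Big),$$
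where $\|\cdot\|_{\mathsf{op}}$ is the norm of the integral operator on $L^2$.

We have $\|H_2\|_2\le\|H\|_2$, $\|H_2\|_\infty\le4M$ and $\sup_z\|H_2(z,\cdot)\|_1\le4Mb$. Thus $\sup_z\|H_2(z,\cdot)\|_2\le4M\sqrt b$, and Schur's test gives $\|H_2\|_{\mathsf{op}}\le4Mb$. The resulting bound on the third term is the geometric mean of the bounds on the second and fourth terms. ■

**Lemma A.2** (Chernozhukov et al., 2022, Theorem 3.1 and Propositions 3.1–3.2) *Consider centered random vectors in $\mathbb R^P$, $P\ge2$, whose coordinates have variance one. The constants below are universal.*

*(a) Let $X_1,\dots,X_j$, $j\ge2$, be i.i.d. with coordinates bounded in absolute value by $B$. On rectangles, the law of $j^{-1/2}\sum_iX_i$ differs from the Gaussian law with the same covariance by at most $C(B^2\log^5(Pj)/j)^{1/4}$.*

*(b) If the covariance matrices of two Gaussian vectors differ entrywise by at most $\varepsilon$, their laws differ on rectangles by at most $C\sqrt\varepsilon\log P$.*

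*(c) (Nazarov's inequality) The largest coordinate of a Gaussian vector lies in a given interval of length $\varepsilon$ with probability at most $\varepsilon(\sqrt{2\log P}+2)$.* ■

## References

J.-Y. Audibert and O. Catoni. Robust linear least squares regression. *Ann. Statist.*, 39(5):2766–2794, 2011.

Y. Baraud, L. Birgé, and M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 207:425–517, 2017.

L. Bégin, P. Germain, F. Laviolette, and J.-F. Roy. PAC-Bayesian bounds based on the Rényi divergence. In *AISTATS*, 2016.

M. D. Cattaneo, R. K. Crump, and M. Jansson. Small bandwidth asymptotics for density-weighted average derivatives. *Econometric Theory*, 30(1):176–200, 2014.

S. X. Chen and L. Peng. Distributed statistical inference for massive data. *Ann. Statist.*, 49(5):2851–2869, 2021.

V. Chernozhukov, D. Chetverikov, K. Kato, and Y. Koike. High-dimensional data bootstrap. arXiv:2205.09691, 2022. Published in *Annu. Rev. Stat. Appl.*, 10, 2023.

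V. H. de la Peña and S. J. Montgomery-Smith. Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.*, 23(2):806–816, 1995.

J. Fan, T. Hu, Q. Wu, and D.-X. Zhou. Consistency analysis of an empirical minimum error entropy algorithm. *Appl. Comput. Harmon. Anal.*, 41(1):164–189, 2016.

S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. *J. Mach. Learn. Res.*, 21(205):1–38, 2020.

E. Giné, R. Latała, and J. Zinn. Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, pages 13–38. Birkhäuser, 2000.

X. Guo, T. Hu, and Q. Wu. Distributed minimum error entropy algorithms. *J. Mach. Learn. Res.*, 21(126):1–31, 2020.

P. Hall and I. Van Keilegom. Nonparametric "regression" when errors are positioned at end-points. *Bernoulli*, 15(3):614–633, 2009.

T. Hu, J. Fan, Q. Wu, and D.-X. Zhou. Learning theory approach to minimum error entropy criterion. *J. Mach. Learn. Res.*, 14:377–397, 2013.

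T. Hu, Q. Wu, and D.-X. Zhou. Distributed kernel gradient descent algorithm for minimum error entropy principle. *Appl. Comput. Harmon. Anal.*, 49(1):229–256, 2020.

J.-Y. Meng, Y. Mao, and Z.-C. Guo. Generalization analysis of distributed kernel-based robust gradient descent algorithms. arXiv:2609.11712, 2026.

J. C. Principe. *Information Theoretic Learning*. Springer, 2010.

B. Wang and T. Hu. Semi-supervised minimum error entropy principle with distributed method. *Entropy*, 20(12):968, 2018.
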